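# Dividing the Candidates into Competitive Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative games of Kondratev and Mazalov, a coalition of candidates nominates one of its members, possibly at random, against the nominee of the remaining candidates. We ask how evenly the candidates can be divided. For any profile of strict rankings, every division into $r$ coalitions contains one that guarantees an expected share $1/r$ of the votes. If no candidate's maximin score exceeds a share $\alpha$ of the votes, then some division into $k$ coalitions guarantees each of them the share $\min\{1/(2k-1),\,1-(k-1)\alpha\}$. This is best possible for all $k\ge2$ and $1/(2k-1)\le\alpha\le 1/(k-1)$. For $\alpha<1/(2k-1)$, each coalition can be guaranteed $1/16$, however large $k$ is. When only majority wins count, some coalition has a value between $1/3$ and $2/3$, unless there is a Condorcet winner or a cycle of three candidates who beat all the others. These constants are sharp when pairwise ties are allowed.

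## 1. Introduction

This paper deals with the division of candidates into coalitions that can all compete in an election. Voters rank the candidates, and a coalition chooses its nominee by a lottery, without knowing whom the remaining candidates will nominate. Kondratev and Mazalov (2015) turned this contest into two characteristic functions. The function $u$ is the expected number of votes that a coalition can guarantee. The function $v$ is its guaranteed probability of winning, with a draw counted as one half. They used both functions to rank individual candidates by the Shapley value.

We ask a different question. Can the candidates always be divided so that every coalition has a substantial guarantee? A very strong candidate is an obvious obstacle, and we want to know whether there are others. We have not found this question in the literature, but several lines of work come close to it.

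The **pure-strategy game** of wins was studied by Kondratev and Mazalov (2020), who described its minimal winning coalitions. In **nominee selection** (see Faliszewski et al. 2025), the parties are given in advance and one looks for their equilibrium nominations.

The theory of **supermajority rules** shows that among $m$ candidates there is one who receives at least a share $1/m$ of the votes against every rival (see Greenberg 1979). The analysis of **maximal lotteries** by Charikar et al. (2024, Section 4) gives a bound for coalitions: a coalition guarantees at least half the probability that a maximal lottery assigns to it. Among $r$ coalitions, this yields one with the share $1/(2r)$.

Results on **approximately dominating sets** (Bourneuf et al. 2025; Charikar, Ramakrishnan, Wang 2025) provide one strong coalition of bounded size. In particular, the latter paper shows that a lottery on $O(\varepsilon^{-2})$ candidates can guarantee the share $1/2-\varepsilon$. These results do not say what is left for the other candidates.

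In **fair division**, Hill (1987) found the exact share that can be guaranteed to each of $k$ agents when values are additive and no item is worth more than $\alpha$. His function is continuous in $\alpha$ and never exceeds $1/k$. His theorem does not apply here, because $u$ is neither subadditive nor superadditive.

Our main tool is an inequality that replaces additivity. It improves the share $1/(2r)$ to the optimal $1/r$ (Theorem 2). It also shows that the worst-case guarantee for $k$ coalitions equals Hill's function when $1/(2k-1)\le\alpha\le1/(k-1)$ (Theorem 3). For smaller $\alpha$ the guarantee is at least $1/16$, so for $k\ge9$ it jumps at the threshold (Theorem 4). We begin with the function $v$, for which we find all profiles that admit no division with values between $1/3$ and $2/3$ (Theorem 1).

## 2. The division problem

Let $n\ge2$ voters have linear orders on a set $A$ of $m\ge2$ candidates. Write $h(x,y)$ for the number of ballots with $x$ above $y$, so that $h(x,x)=0$. A voter who prefers $x$ to $z$ prefers $x$ to $y$ or $y$ to $z$. Hence
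$$h(x,z)\le h(x,y)+h(y,z).\tag{1}$$
For $x\ne y$, let $H(x,y)$ be $1$, $1/2$ or $0$ according as $h(x,y)$ is greater than, equal to or less than $n/2$. In the first two cases we say that $x$ *beats* or *ties with* $y$.

A *lottery* is a probability distribution on $A$. We identify a candidate with the lottery concentrated on it, and extend $h$ and $H$ bilinearly. For a nonempty coalition $K\neq A$, put
$$v(K)=\max_p\min_q H(p,q),\qquad u(K)=\max_p\min_q h(p,q),$$
where $p$ is a lottery on $K$ and $q$ is a lottery on $A\setminus K$. Also put $v(\emptyset)=u(\emptyset)=0$, $v(A)=1$ and $u(A)=n$. Both functions are monotone, and the minimax theorem gives
$$v(K)+v(A\setminus K)=1,\qquad u(K)+u(A\setminus K)=n.$$

The value $u(x)=\min_{y\ne x}h(x,y)$ is the **maximin score** of $x$. Let $\mu=\max_x u(x)$. For $k\ge2$, define
$$U_k=\max\ \min_{1\le i\le k}u(K_i),$$
where the maximum is over all divisions of $A$ into $k$ coalitions, possibly empty. The **worst-case guarantee** $g_k(\alpha)$ is the infimum of $U_k/n$ over all profiles with $\mu\le\alpha n$, for all $n$ and $m$.

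**Example 1.** In the *cyclic profile*, the candidates are the residues modulo $m$, there are $n=m$ voters, and voter $i$ submits the ballot $i>i+1>\dots>i-1$. Then $h(x,y)=(x-y)\bmod m$, and every maximin score equals $1$.

**Lemma 1.** *In the cyclic profile, let a nonempty coalition $K\ne A$ consist of arcs of lengths $a_1,\dots,a_r$, where the $i$-th arc is followed by a gap of length $b_i$. Then*
$$u(K)=\frac m2+\frac1{2m}\sum_{i=1}^r(a_i^2-b_i^2).$$

*Proof.* Let $K$ nominate the last member of its $i$-th arc with probability $(a_i+b_i)/m$. Within any gap, the best reply is the last member. After renumbering cyclically, we may assume that this gap precedes the first arc. Put $c_i=\sum_{j\le i}(a_j+b_j)$. The expected number of votes for $K$ is
$$\sum_i\frac{a_i+b_i}{m}(c_{i-1}+a_i)=\frac1{2m}\sum_i\left(c_i^2-c_{i-1}^2+a_i^2-b_i^2\right).$$
This is the stated value, so it is a lower bound for $u(K)$. The corresponding lower bound for $A\setminus K$ adds up with it to $m$. Hence both are exact. ∎

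For even $m$, the candidates $0$ and $m/2$ guarantee one vote each, but $m/4+1$ votes together. Thus $u$ is not subadditive even up to a constant factor. For $m=8$, the coalitions $\{0,4\}$ and $\{2,6\}$ have value $3$ each and their union has value $4$. Thus $u$ is not superadditive.

## 3. Division based on pairwise wins

**Theorem 1.** *For every profile, exactly one of the following holds.*

1. *There is a Condorcet winner.*
2. *Three candidates form a majority cycle, and each of them beats every candidate outside the cycle.*
3. *Some coalition $K$ satisfies $1/3\le v(K)\le2/3$.*

*Proof.* Cases 1 and 2 exclude each other. In case 1, every coalition containing the winner has value $1$. In case 2, every coalition containing two members of the cycle has value $1$. In both cases $v$ takes only the values $0$ and $1$.

Now suppose that cases 1 and 3 fail. Call $K$ *winning* if $v(K)\ge1/3$, which is then equivalent to $v(K)>2/3$. Exactly one of $K$ and $A\setminus K$ is winning. No single candidate is winning, since it would be a Condorcet winner. Let $l(x)$ be the set of candidates who beat $x$. The coalition $x\cup l(x)$ guarantees $1/2$ by nominating $x$, so it is winning.

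For a lottery $p$ with $p_y<1$, let $p^{-y}$ be $p$ conditioned on not choosing $y$. For an opponent $t$ outside the support of $p$,
$$1-H(p^{-y},t)\le\frac{1-H(p,t)}{1-p_y}.\tag{2}$$
Fix a minimal winning coalition $K$ and an optimal lottery $p$ for it. Put $T=A\setminus K$. This set is nonempty, because $A\setminus x$ is winning for every $x$.

First, we show that *for each $x\in K$, either $l(x)\subseteq K$ or $l(x)\subseteq T$.* Suppose that $x$ is beaten by a member of $T$. Then $p_x<1/3$, and by (2) the lottery $p^{-x}$ on $K\setminus x$ scores more than $1/2$ against every member of $T$. The coalition $T\cup x$ is also winning, by the minimality of $K$. If $x$ were beaten by a member of $K$ as well, the same argument would give a lottery on $T$ that scores more than $1/2$ against every member of $K\setminus x$. Playing these two lotteries against each other gives a contradiction.

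Next, we show that *$K=\{x,y\}$ with $l(x)=\{y\}$.* Let $D=\{y\in K: l(y)\subseteq T\}$. Any two members of $D$ tie. Each $x\in K\setminus D$ satisfies $K=x\cup l(x)$ by minimality. Two such candidates would beat each other, so $|K\setminus D|\le1$. It remains to exclude $|D|\ge2$.

If $|D|\ge 2$ and $K=D$, choose $y\in D$ with $p_y\le1/2$. The lottery $p^{-y}$ scores $1/2$ against $y$ and, by (2), more than $1/3$ against each member of $T$. Thus $K\setminus y$ is winning, a contradiction.

If $|D|\ge2$ and $K=D\cup x$ with $x\notin D$, let $T_0$ consist of the members of $T$ who tie with $x$. Candidate $x$ beats the rest of $T$. There is a lottery $s$ on $D$ that scores more than $2/3$ against each member of $T_0$: take $s=p^{-x}$ if $T_0\ne\emptyset$, and any lottery otherwise. Choose $y\in D$ with $s_y\le1/2$. The lottery $\frac13x+\frac23s^{-y}$ scores $1/3$ against $y$ and at least $1/3$ against $T\setminus T_0$. By (2), it scores more than $\frac16+\frac29$ against $T_0$. Again $K\setminus y$ is winning, a contradiction.

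So all minimal winning coalitions are pairs. They intersect pairwise. They have no common member, since every $A\setminus x$ is winning. Hence they are the three sides of a triangle. Each side has the form $x\cup l(x)$, and different sides correspond to different $x$. We can therefore name the vertices so that $l(b)=\{a\}$, $l(c)=\{b\}$ and $l(a)=\{c\}$.

Finally, suppose that $b$ ties with a candidate $t$ outside the triangle. The lottery $\frac13c+\frac23t$ holds both $a$ and $b$ to at most $2/3$, although $\{a,b\}$ is winning. Thus $b$ beats every candidate outside the triangle, and by symmetry so do $a$ and $c$. This is case 2. ∎

**Example 2.** Consider $n=6$ voters and $m=4$ candidates.

*The preference profile in Example 2.*

| 2 | 1 | 1 | 2 |
|:-:|:-:|:-:|:-:|
| a | b | b | c |
| b | d | c | a |
| d | c | a | b |
| c | a | d | d |

Here $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$. Both $a$ and $b$ beat $d$, while $c$ ties with $d$. Every single candidate has value $0$, and so do the pairs $bd$ and $cd$. The payoff matrix of $ad$ against $bc$ is
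$$\begin{pmatrix}1&0\\0&1/2\end{pmatrix},$$
so $v(ad)=1/3$. Hence $v$ takes only the values $0,1/3,2/3,1$, and the interval in Theorem 1 cannot be shortened.

**Remark.** Kondratev and Mazalov (2015) note in passing that $v$ is superadditive for odd $n$. This does not hold in general. In the cyclic profile with $m=7$, the disjoint coalitions $\{0,3\}$, $\{1,4\}$ and $\{2,5\}$ all have $v=1/2$.

## 4. Division based on the tournament matrix

We now turn to the function $u$. The next lemma says that $A$ cannot be covered by a few weak coalitions. Its proof uses a lottery that is reproduced when each candidate is replaced by a challenger. Fixed points of this kind also occur in recent work on Condorcet winning sets and domination (see Colinot, Newman 2026).

**Lemma 2.** *Let $S_1,\dots,S_r$ be a division of $A$ into $r\ge2$ nonempty coalitions. Let $\theta>0$, and suppose that $u(S_j)\le\theta$ whenever $|S_j|\ge2$. Then*
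$$\sum_{j=1}^r\max\{u(S_j),\theta\}\ge n.$$

*Proof.* Put $c_j=\max\{u(S_j),\theta\}/\theta$. Then $c_j\ge1$, with equality unless $S_j$ is a single candidate. Let $q_j$ be an optimal lottery of $A\setminus S_j$, so that $h(x,q_j)\le c_j\theta$ for all $x\in S_j$.

Consider the Markov chain on $A$ that moves from any $x\in S_j$ to a candidate drawn from $q_j$. Let $\omega$ be a stationary distribution, and put $\pi_j=\omega(S_j)$. Let $p_j$ be $\omega$ conditioned on $S_j$, or any lottery on $S_j$ if $\pi_j=0$. Stationarity means that
$$\omega=\sum_j\pi_jp_j=\sum_j\pi_jq_j.\tag{3}$$
The supports of $p_j$ and $q_j$ are disjoint. Hence the vector $\omega-\pi_jp_j-\pi_jq_j$ is nonnegative, and its total mass is $1-2\pi_j$. Put $e_j=h(p_j,q_j)\le c_j\theta$.

Let $\bar h$ agree with $h$ on distinct candidates, and put $\bar h(x,x)=n/2$. Then $\bar h(p,q)+\bar h(q,p)=n$ for all lotteries, and so $\bar h(p,p)=n/2$. For $x\ne y$ and all $z$ we have $\bar h(x,z)\le h(x,y)+\bar h(y,z)$. This is (1) when $z\notin\{x,y\}$, and it is immediate otherwise. Averaging this inequality and (1) over $x\sim p_j$ and $y\sim q_j$, we obtain, for every $z$,
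$$\bar h(q_j,z)-\bar h(p_j,z)\ge-e_j,\qquad h(q_j,z)-h(p_j,z)\ge-e_j.\tag{4}$$
When $z$ is replaced by $p_j$ or by $q_j$, the first difference equals $n/2-e_j$ exactly. Splitting $\omega$ into $\pi_jp_j$, $\pi_jq_j$ and the remainder gives
$$\bar h(q_j,\omega)-\bar h(p_j,\omega)\ge2\pi_j\left(\frac n2-e_j\right)-(1-2\pi_j)e_j=n\pi_j-e_j.\tag{5}$$

Define
$$f(x)=\bar h(x,\omega)+\sum_i(c_i-1)\pi_i\,h(x,p_i),\qquad C=\sum_ic_i\pi_i,$$
and extend $f$ linearly to lotteries. If $c_j>1$, then $p_j$ is a single candidate, and $h(q_j,p_j)-h(p_j,p_j)=n-e_j$. Together with (4) and (5), this yields
$$f(q_j)-f(p_j)\ge(n\pi_j-e_j)+n(c_j-1)\pi_j-(C-1)e_j=nc_j\pi_j-Ce_j.$$
Multiply by $\pi_j$ and sum over $j$. The left side vanishes by (3). Therefore
$$n\sum_jc_j\pi_j^2\le C\sum_j\pi_je_j\le\theta C^2\le\theta\Big(\sum_jc_j\Big)\Big(\sum_jc_j\pi_j^2\Big),$$
where the last step is the Cauchy–Schwarz inequality. Thus $n\le\theta\sum_jc_j$. ∎

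**Theorem 2.** *In any division of the candidates into $r\ge2$ nonempty coalitions, some coalition $K$ has $u(K)\ge n/r$. This bound is best possible for every $r$.*

*Proof.* By Lemma 2, every $\theta$ that exceeds the values of all $r$ coalitions satisfies $r\theta\ge n$. Equality holds for the division of the cyclic profile with $m=r$ into single candidates. ∎

So the classical bound $n/m$ for candidates extends to coalitions of any size, with the number of coalitions in place of $m$. Lotteries are essential here. Divide the cyclic profile with even $m$ into its even and its odd candidates. Then any fixed nominee receives just one vote against its predecessor.

**Theorem 3.** *For every profile and every $k\ge2$,*
$$U_k\ge\min\left\{\frac n{2k-1},\ n-(k-1)\mu\right\}.$$
*A division that meets this bound can be found in polynomial time. Moreover,*
$$g_k(\alpha)=\min\left\{\frac1{2k-1},\ 1-(k-1)\alpha\right\}\qquad\text{for}\quad\frac1{2k-1}\le\alpha\le\frac1{k-1}.$$

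*Proof.* Let $\theta$ be the claimed lower bound for $U_k$. We may assume that $\theta>0$. By its definition,
$$(k-1)\max\{\mu,2\theta\}+\theta\le n.\tag{6}$$

We use the usual greedy procedure of fair division. List the candidates, starting with those for whom $u(x)\ge\theta$. Add them one at a time to a current coalition. As soon as its value reaches $\theta$, close it and start a new one. Each step requires one linear program. If at least $k$ coalitions are closed, keep $k$ of them and add all other candidates to one of these. By monotonicity, we are done.

Suppose that at most $k-1$ coalitions are closed. The candidates left over, if any, form a coalition of value less than $\theta$. A closed coalition with one member has a value between $\theta$ and $\mu$. Split every other closed coalition into its last member and the rest. Both parts have values less than $\theta$, by the order of the list and the closing rule.

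We obtain a division of $A$ in which every part is a single candidate or has a value less than $\theta$. It has at least two parts, since $m\ge2$ and $u(A)=n\ge\theta$. Choose $\theta'\in(0,\theta)$ that is at least as large as all its values below $\theta$. Lemma 2 with the parameter $\theta'$ gives
$$n\le(k-1)\max\{\mu,2\theta'\}+\theta',$$
which contradicts (6).

It remains to bound $g_k$ from above. In the cyclic profile with $m=2k-1$, any division into $k$ coalitions has a coalition with at most one member. Hence $g_k(\alpha)\le1/(2k-1)$ for $\alpha\ge1/(2k-1)$.

Now let $\alpha$ be rational, with $2/(2k-1)\le\alpha\le1/(k-1)$. Start from the cyclic profile with $m=k$. For a suitable $n$, take $\alpha n$ copies of each of the first $k-1$ ballots and $(1-(k-1)\alpha)n\le\alpha n$ copies of the last one. The maximin score of each candidate is the number of ballots that rank it first. Thus $\mu=\alpha n$ and $U_k=(1-(k-1)\alpha)n$. Since $g_k$ is nonincreasing, approximation from below settles irrational $\alpha$. ∎

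For $k=2$ we obtain a counterpart of Theorem 1.

**Corollary.** *Either some candidate receives more than two thirds of the votes against every rival, or some coalition $K$ satisfies $n/3\le u(K)\le2n/3$.*

The Condorcet cycle on three candidates shows that this interval cannot be shortened.

The next theorem covers profiles in which all candidates are weak. Its proof is given in the Appendix.

**Theorem 4.** *Let $k\ge2$. For every profile, put $\alpha=\mu/n$. Then:*

*(a) if $\alpha<1/(2k-1)$, then $U_k\ge n/16$;*

*(b) $U_k\ge n\left(\frac12-2(k-1)\alpha\right)$;*

*(c) $U_2\ge n\left(\frac12-5\alpha^{3/2}\right)$.*

*(d) In the cyclic profile with $m\ge k$, we have $U_k\le n\left(\frac12-\frac{k-2}2\alpha\right)$. If $m$ is odd, then also $U_2\le n\left(\frac12-\frac12\alpha^2\right)$.*

The table compares these results with the additive case of Hill (1987).

*The worst-case guarantee for $k$ coalitions.*

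| Range of $\alpha$ | Additive values | $g_k(\alpha)$ |
|---|---|---|
| $\frac2{2k-1}\le\alpha\le\frac1{k-1}$ | $1-(k-1)\alpha$ | $1-(k-1)\alpha$ |
| $\frac1{2k-1}\le\alpha\le\frac2{2k-1}$ | $\frac1{2k-1}$ | $\frac1{2k-1}$ |
| $0<\alpha<\frac1{2k-1}$ | at most $\frac1k$ | at least $\frac1{16}$ |
| $\alpha\to0$, $k\ge3$ | tends to $\frac1k$ | $\frac12-\Theta(k\alpha)$ |
| $\alpha\to0$, $k=2$ | $\frac12-O(\alpha)$ | $\frac12-O(\alpha^{3/2})$ |

## 5. Conclusion

We have studied how evenly the candidates can be divided in the games of Kondratev and Mazalov. For two coalitions, both characteristic functions obey a sharp $1/3$–$2/3$ theorem with a complete list of exceptions. For $k$ coalitions, the worst-case share of the votes is known exactly for $1/(2k-1)\le\alpha\le1/(k-1)$, and for $k\ge9$ it is discontinuous at the lower endpoint.

Three questions remain open. We do not know the best constant in place of $1/16$. For small $\alpha$, we have only placed the order of $1/2-g_2(\alpha)$ between $\alpha^2$ and $\alpha^{3/2}$. Finally, Example 2 uses a tie, so the interval in Theorem 1 may be shorter when the number of voters is odd.

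## Appendix

*Proof of Theorem 4.*

**Part (a).** For $k=2$, use Theorem 3. Let $k\ge3$, so that $\alpha<1/5$. We will find $k$ disjoint pairs, each of value at least $n/16$.

Consider the symmetric two-player game in which a player who names $x$ against $y$ receives $h(x,y)$. Every finite symmetric game has a symmetric mixed equilibrium (Nash 1951). Hence there is a lottery $\rho$, with support $B$, such that $h(x,\rho)\ge h(y,\rho)$ for all $x\in B$ and $y\in A$.

As in Charikar, Ramakrishnan and Wang (2025), we lay $\rho$ out along each ballot. Let $t_i(x)$ be the total probability of the candidates that voter $i$ ranks below $x$. Then $\sum_it_i(x)=h(x,\rho)$, and the intervals $J_i(x)=[t_i(x),t_i(x)+\rho_x)$, $x\in B$, partition $[0,1)$. For $y\ne x$, put
$$D_i(x,y)=t_i(y)-t_i(x)+\begin{cases}1,&\text{if voter } i \text{ prefers } x \text{ to } y,\\0,&\text{otherwise.}\end{cases}$$
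In both cases $D_i(x,y)\ge\rho_x$. For $x\in B$, the equilibrium property gives
$$\sum_iD_i(x,y)\le h(x,y).\tag{7}$$
In particular, $\rho_x\le u(x)/n\le\alpha$, and so $|B|\ge2k$.

Form a graph on $B$ by joining $x$ and $x'$ when $u(\{x,x'\})\ge n/16$. We claim that the neighbours of each $x\in B$ have total probability at least $1/2$.

Let $N$ consist of $x$ and its non-neighbours, and take $x'\in N\setminus x$. The uniform lottery on $\{x,x'\}$ guarantees less than $n/16$. Hence some third candidate $y$ satisfies $h(x,y)+h(x',y)<n/8$. Write $\langle s\rangle$ for the distance from $s$ to the nearest integer. For $s\in J_i(x')$,
$$s-t_i(x)\equiv D_i(x,y)-\big[D_i(x',y)-(s-t_i(x'))\big]\pmod 1,$$
and the bracket lies between $0$ and $D_i(x',y)$. Thus $\langle s-t_i(x)\rangle\le D_i(x,y)+D_i(x',y)$. By (7),
$$\sum_i\int_{J_i(x')}\langle s-t_i(x)\rangle\,ds\le\frac{n\rho_{x'}}8.$$
This also holds for $x'=x$, since each integral is then $\rho_x^2/2\le\rho_x/8$. Now sum over $x'\in N$. The integral of $\langle s-t_i(x)\rangle$ over a subset of $[0,1)$ of measure $w$ is at least $w^2/4$. Therefore $\rho(N)^2/4\le\rho(N)/8$, that is, $\rho(N)\le1/2$. This proves the claim.

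Suppose that a maximum matching in the graph has at most $k-1$ edges. Then there are two unmatched vertices $x$ and $x'$, and all their neighbours are matched. At most two edges join $\{x,x'\}$ to the ends of any matching edge, since otherwise the matching could be enlarged. So the probabilities of the two neighbourhoods add up to at most $2(k-1)\alpha<1$, contrary to the claim. Hence there are $k$ disjoint pairs of value at least $n/16$. The remaining candidates can be added to any of them.

**Part (b).** We first record a strategy-stealing bound. Suppose that each $x\in K$ has a candidate $\tau(x)\notin K$ with $h(x,\tau(x))\le d$. Let $p$ be optimal for $K$. The complement can reply with the image $\tau p$ of $p$. By (1),
$$u(K)\le h(p,\tau p)\le h(p,p)+d=\frac n2\Big(1-\sum_xp_x^2\Big)+d.\tag{8}$$

For each $x$, choose $\sigma x\ne x$ with $h(x,\sigma x)\le\mu$. By (1), $h(x,\sigma^jx)\le j\mu$. On any cycle of $\sigma$, every voter prefers some $x$ to $\sigma x$. Hence every cycle has length at least $1/\alpha$. Choose one *root* on each cycle. The *depth* of $x$ is the least $j\ge0$ for which $\sigma^jx$ is a root.

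We may assume that $2(k-1)\alpha<1/2$, so that all cycles have length at least $k$. Colour the candidates by their depth modulo $k$. All colours occur among $x,\sigma x,\dots,\sigma^{2k-2}x$. Indeed, if $x$ has depth at least $k-1$, the first $k$ terms suffice. Otherwise the sequence passes a root and, within $k-1$ steps in total, reaches a candidate of depth at least $k-1$. Applying (8) to the complement of each colour class, with $d=(2k-2)\mu$, proves (b).

**Part (c).** We may assume that $\alpha<1/4$, so that all cycles of $\sigma$ have length at least $5$. Colour the candidates by the parity of their depth. Then reverse their colours one at a time, in order of nondecreasing depth.

At every stage, each $x$ has a candidate of the other colour among $\sigma x,\sigma^2x,\sigma^3x$. To see this, call $y$ a *defect* if $y$ and $\sigma y$ have the same colour. If a defect $y$ is not a root, then $\sigma y$ has been recoloured and $y$ has not. Thus, of two consecutive defects, one is a root. If $x,\sigma x,\sigma^2x$ were all defects, then $\sigma x$ would be the only root among them. The candidate $x$, of depth $1$, would not yet be recoloured, while $\sigma^3x$, of depth at least $3$, would be. This is impossible.

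During the process, a colour class changes into its complement. So at some step its value crosses $n/2$. This gives a division $A=S\cup x\cup T$ with $u(S\cup x)\ge n/2$ and $u(T\cup x)\ge n/2$, where both $(S\cup x,T)$ and $(S,T\cup x)$ occur as colourings.

Let $p$ and $q$ be optimal for $S\cup x$ and $T\cup x$. By (8) with $d=3\mu$, we have $p_x,q_x\le\sqrt{6\alpha}$. Among $\sigma x,\sigma^2x,\sigma^3x$ there are candidates $s\in S$ and $t\in T$, and we may take one of them to be $\sigma x$. Then $h(x,s)+h(x,t)\le4\mu$. Form $p'$ from $p$ by moving the probability of $x$ to $s$. Form $q'$ from $q$ by moving it to $t$. By (1),
$$h(p',q')\ge u(S\cup x)-p_xh(x,s),\qquad h(q',p')\ge u(T\cup x)-q_xh(x,t).$$
The left sides add up to $n$. Hence one of $u(S\cup x)$ and $u(T\cup x)$ lies between $n/2$ and $n/2+2\mu\sqrt{6\alpha}$. Since $2\sqrt6<5$, this proves (c).

**Part (d).** Here $n=m$ and $\alpha=1/m$. It suffices to consider divisions into nonempty coalitions $K_1,\dots,K_k$. Give weight $1$ to each cyclic interval of length $1$, and weight $2$ to each cyclic interval of length $2,\dots,m-1$. The intervals inside a run of length $b$ have total weight $b^2$. By Lemma 1, $m^2-2m\,u(K_j)$ equals the weight of the intervals disjoint from $K_j$ minus the weight of those contained in $K_j$.

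For a given interval, take the number of coalitions disjoint from it minus the number containing it. This difference is $k-2$ for length $1$, and at least $\max\{k-\ell,0\}$ for length $\ell\ge2$. Therefore
$$\sum_j\big(m^2-2m\,u(K_j)\big)\ge m\Big(k-2+2\sum_{\ell=2}^{k-1}(k-\ell)\Big)=mk(k-2).$$
So some coalition has value at most $m/2-(k-2)/2$.

Finally, the integer $\sum_i(a_i^2-b_i^2)$ in Lemma 1 has the parity of $m$. For odd $m$, every coalition thus satisfies $|u(K)-m/2|\ge1/(2m)$. This gives the bound for $U_2$. ∎
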